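# Comparison of the structured and unstructured partial condition numbers for the Toeplitz equality constrained linear least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equality constrained linear least squares problem with real Toeplitz coefficient matrices, under the usual rank conditions and with the weighted Frobenius norm on the data space. Its structured condition number can stay bounded while the unstructured one tends to infinity, and we determine how many ill-conditioned directions can be hidden in this way. The structured partial condition number on any subspace of codimension $j$ bounds the unstructured one on a subspace of codimension at most $2j+5$, up to a factor that depends only on the dimensions and is at most exponential in them. The codimension drops to $2j+3$ when the constraint matrix is not perturbed, and to $2j+2$ when there are no constraints. For every $j$, examples of suitable fixed sizes show that none of these three numbers can be lowered.

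**Keywords** Linear least squares problem · Equality constraint · Partial condition number · Structured perturbation · Toeplitz matrix

**Mathematics Subject Classification** 65F20 · 65F35 · 15A12 · 15B05

## 1 Introduction and preliminaries

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^s$. We study the equality constrained linear least squares problem

$$\mathrm{LSE}:\quad \min_{Bx=d}\|b-Ax\|, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm, and we always assume that

$$\operatorname{rank}(B)=s,\qquad \operatorname{null}(A)\cap\operatorname{null}(B)=\{0\}. \tag{1.2}$$

Then the solution $x$, the residual $r$ and the multiplier $\lambda$ are uniquely determined by [3]

$$r+Ax=b,\qquad Bx=d,\qquad A^Tr=B^T\lambda. \tag{1.3}$$

The case $s=0$ is the linear least squares (LLS) problem.

The partial condition number with respect to $L\in\mathbb R^{n\times k}$ is the condition number of $L^Tx$ [2, 5]. Li and Wang [10] obtained it for (1.1), measuring the perturbations by

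$$\big(\alpha_A^2\|\Delta A\|_F^2+\alpha_B^2\|\Delta B\|_F^2+\alpha_b^2\|\Delta b\|^2+\alpha_d^2\|\Delta d\|^2\big)^{1/2}.$$

We allow weights in $(0,\infty]$, an infinite weight meaning that the corresponding datum is not perturbed. Li and Wang also introduced the structured partial condition number, in which $\Delta A$ and $\Delta B$ keep the structures of $A$ and $B$. The two numbers have the form

$$\kappa(L)=\|L^TM\|_2,\qquad \kappa^S(L)=\|L^TM^S\|_2,$$

where $M$ and $M^S$ represent the unstructured and structured derivatives of $x$ in orthonormal bases. For a subspace $U\subseteq\mathbb R^n$, we write $\kappa(U)$ and $\kappa^S(U)$ for their values at an orthonormal basis of $U$, both being zero if $U=\{0\}$. In this paper the structure is always Toeplitz.

Clearly $\kappa^S\le\kappa$. The opposite comparison has been studied closely for square Toeplitz systems, by Rump [12], Böttcher and Grudsky [4], and Rump and Sekigawa [13]. There the ratio $\kappa/\kappa^S$ is bounded in terms of $n$ alone, and its worst case is exponential in $n$. Structured condition numbers have also been derived for the LLS problem [14], Tikhonov regularization [6] and saddle point systems [1]. For the LSE problem, the ratio was tested on random Toeplitz data in [10], but was not analyzed.

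The bound for square systems does not carry over to (1.1). Example 2.1 below has three unknowns, a bounded $\kappa^S(\mathbb R^3)$ and an unbounded $\kappa(\mathbb R^3)$. However, only one component of its solution is responsible for the gap. The partial condition number lets us ask whether this is typical: *how many ill-conditioned directions of the solution can the structure hide?* To our knowledge, this question has not been considered before.

To state the answer, write $X\lesssim Y$ if $X\le C_0^{m+n}Y$ for an absolute constant $C_0$, which may change from line to line, and put

$$c=\begin{cases}2,& s=0,\\ 3,& s>0,\ \alpha_B=\infty,\\ 5,& s>0,\ \alpha_B<\infty.\end{cases} \tag{1.4}$$

We prove that every subspace $U$ of codimension $j$ contains a subspace $U'$ with

$$\operatorname{codim}U'\le 2j+c,\qquad \kappa(U')\lesssim\kappa^S(U), \tag{1.5}$$

both codimensions being taken in $\mathbb R^n$. In terms of the decreasingly ordered singular values, this gives

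$$\sigma_{2j+c+1}(M)\lesssim\sigma_{j+1}(M^S)\le\sigma_{j+1}(M). \tag{1.6}$$

Thus, up to a dimensional factor, the structured condition number of the whole solution overlooks at most five directions, whatever the size of the problem. For every $j$ there are sizes for which $2j+c$ cannot be lowered, even if an arbitrary factor depending on the dimensions is allowed. In the first two cases of (1.4), this optimality statement requires $\alpha_A<\infty$.

Section 2 proves (1.5) with $c=5$, and Section 3 treats $c=3$ and $c=2$. The optimality is established in Section 4. We first collect the facts on polynomials that these sections need.

Reversing the rows of $(A,b)$ and of $(B,d)$ changes neither $x$ nor the condition numbers. So we may, and do, work with Hankel matrices and Hankel perturbations. We identify $u\in\mathbb R^q$ with $u(z)=\sum_{i=0}^{q-1}u_iz^i$, and $\mathbb R^q$ with the space $\mathcal P_q$ of real polynomials of degree less than $q$. Hence $uv$ is a product of polynomials, while $uv^T$ is a matrix. A matrix $A$ is Hankel exactly when $u^TAy$ is a linear functional of the product $uy$; see, e.g., [8]. We denote by $J$ the reversal matrix, by $\mathbf 1$ the vector of ones, and by $P_V$ the orthogonal projector onto $V$, and we set $P=P_{\operatorname{null}(B)}$.

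The inner product $\langle u,v\rangle=u^Tv$ is that of $L^2$ on the unit circle, and we use it for rational functions too. For polynomials of degree at most $m+n$,

$$\|u\|\|v\|\lesssim\|uv\|\lesssim\|u\|\|v\|. \tag{1.7}$$

The right inequality follows from the Cauchy–Schwarz inequality. The left one holds because the Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(u)\le\|u\|\le2^{\deg u}\mathcal M(u)$ [9]. The use of such product inequalities for Toeplitz condition numbers is due to [4, 13].

For $t\in[2,3]$, let

$$\phi(z)=\frac{1-tz}{z-t}.$$

Since $|\phi|=1$ on the unit circle, multiplication by $\phi$ is an isometry. For $u\in\mathcal P_q$, we have $\phi u\in\mathcal P_q$ if $u(t)=0$, and $u/\phi\in\mathcal P_q$ if $u(1/t)=0$. Moreover, $\phi^2-1=(t^2-1)(z^2-1)/(z-t)^2$, so (1.7) gives

$$\|u\|\lesssim\|(\phi^2-1)u\|\qquad(\deg u\le m+n). \tag{1.8}$$

**Lemma 1.1** *Let $u\in\mathcal P_q$ be a unit vector, with $q\le m+n$. Each of the intervals $[2,3]$ and $[1/3,1/2]$ contains a point $\zeta$ such that, for all $f\in\mathcal P_q$,*

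$$\|f\|\lesssim|\langle f,u\rangle|+\max\{|\langle f,v\rangle|:\ v\in\mathcal P_q,\ \|v\|\le1,\ v(\zeta)=0\}.$$

*Proof.* Lagrange interpolation at $q$ equally spaced points of the interval shows that one of them satisfies $1\lesssim|u(\zeta)|$. Any unit vector $g\in\mathcal P_q$ then splits as $g=\gamma u+v$, with $\gamma=g(\zeta)/u(\zeta)$, $v(\zeta)=0$ and $|\gamma|+\|v\|\lesssim1$. Apply this to $g=f/\|f\|$. $\square$

## 2 The comparison for general weights

By (1.2), each $\ell\in\mathbb R^n$ determines a unique triple $(y,w,\mu)\in\mathcal P_n\times\mathcal P_m\times\mathcal P_s$, depending linearly on $\ell$, such that

$$By=0,\qquad w=Ay,\qquad A^Tw+B^T\mu=\ell. \tag{2.1}$$

We call it the triple of $\ell$. From (1.3) and (2.1),

$$\langle r,w\rangle=0,\qquad \|w\|^2=\langle\ell,y\rangle. \tag{2.2}$$

We begin by rewriting the formulae of [10] in terms of this triple.

**Lemma 2.1** *For $\ell\in\mathbb R^n$,*

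$$\kappa(\ell)^2=\frac{\|ry^T-wx^T\|_F^2}{\alpha_A^2}+\frac{\|\lambda y^T+\mu x^T\|_F^2}{\alpha_B^2}+\frac{\|w\|^2}{\alpha_b^2}+\frac{\|\mu\|^2}{\alpha_d^2}, \tag{2.3}$$

$$\kappa^S(\ell)^2=\frac{\|ry-wx\|_H^2}{\alpha_A^2}+\frac{\|\lambda y+\mu x\|_H^2}{\alpha_B^2}+\frac{\|w\|^2}{\alpha_b^2}+\frac{\|\mu\|^2}{\alpha_d^2}. \tag{2.4}$$

*Here $\|f\|_H^2=\sum_if_i^2/n_i$, where $n_i\in[1,n]$ is the length of the $i$-th antidiagonal of $A$ or $B$, respectively.*

*Proof.* Differentiating (1.3) and using (2.1), we get

$$\ell^T\Delta x=w^T(\Delta b-\Delta A\,x-\Delta r)+\mu^T(\Delta d-\Delta B\,x),\qquad w^T\Delta r=\lambda^T\Delta B\,y-r^T\Delta A\,y.$$

So the gradients of $\ell^Tx$ with respect to $A,B,b,d$ are $ry^T-wx^T$, $-(\lambda y^T+\mu x^T)$, $w$ and $\mu$. This proves (2.3). For (2.4), project the first two gradients orthogonally onto the Hankel matrices. The projection averages each antidiagonal, and the antidiagonal sums of $uv^T$ are the coefficients of $uv$. $\square$

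**Remark 2.1** If $r=0$, $x=0$ or $s=n$, then at most one term survives in each of the two matrices in (2.3). Hence (1.7) yields $\kappa(\ell)\lesssim\kappa^S(\ell)$ for all $\ell$, which is the known argument for square systems. We may therefore assume in the proofs of Theorems 2.1 and 3.1 that $r\ne0$, $x\ne0$ and $s<n$.

In general, the matrices $ry^T$ and $wx^T$ are orthogonal by (2.2), but the polynomials $ry$ and $wx$ may cancel.

**Example 2.1** For $0<\epsilon<1$, let

$$A=\begin{bmatrix}\epsilon&0&-\epsilon\\0&-\epsilon&0\\-\epsilon&0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\qquad b=0,\qquad d=\begin{bmatrix}1\\ \epsilon\end{bmatrix}.$$

Take $\alpha_A=\alpha_B=\alpha_d=1$ and $\alpha_b=\infty$. Up to bounded factors, these weights measure relative perturbations. We find

$$x=1+\epsilon z^2,\quad r=\epsilon^2-\epsilon,\quad \lambda=O(\epsilon^2),\qquad y=\epsilon^{-2}\ell_1z,\quad w=-\epsilon^{-1}\ell_1z,\quad \mu=\ell_0+\ell_2z.$$

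Thus $ry-wx=\ell_1(z+z^3)$, and $\kappa^S(\mathbb R^3)$ stays bounded as $\epsilon\to0$. On the other hand, $\kappa(\mathbb R^3)\ge1/\epsilon$.

To limit this cancellation, we use the fact that multiplying $y$ by $\phi$ divides $w$ by $\phi$, apart from boundary terms. This is a finite form of the classical relation between Hankel operators and shifts, which also underlies the balance of spectral multiplicities in [11].

**Lemma 2.2** *For $t\in[2,3]$, let $N_t=\{y\in\operatorname{null}(B):y(t)=0,\ B(\phi y)=0\}$. The codimension of $N_t$ in $\operatorname{null}(B)$ is at most two, and at most one if $s=0$. For $y\in N_t$,*

$$\langle A(\phi y),u\rangle=\langle Ay,\phi u\rangle\qquad\text{whenever } u\in\mathcal P_m,\ u(t)=0. \tag{2.5}$$

*Proof.* Suppose that $y(t)=0$. Both sides of (2.5) are the value of the same functional at $\phi yu$, so they are equal. The same identity holds for $B$. If $By=0$, it shows that $B(\phi y)$ is orthogonal to all $u\in\mathcal P_s$ with $u(t)=0$, and so lies on a fixed line. Hence $B(\phi y)=0$ is at most one further condition. $\square$

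**Theorem 2.1** *Let $A$ and $B$ be Toeplitz matrices satisfying (1.2), and let the weights be arbitrary. Every subspace $U\subseteq\mathbb R^n$ of codimension $j$ contains a subspace $U'$ of codimension at most $2j+5$ such that $\kappa(U')\lesssim\kappa^S(U)$.*

*Proof.* Let $v$ be a unit vector of $\operatorname{null}(B)$ that minimizes $\|Av\|$. For the triple of any $\ell$, (2.2) gives $\|Av\|\|w\|^2\le\|Av\|\|y\|\|\ell\|\le\|w\|\|\ell\|$, that is,

$$\|Av\|\|w\|\le\|\ell\|. \tag{2.6}$$

Choose $t\in[2,3]$ so that Lemma 1.1 holds for $v$ with $\zeta=1/t$.

On $\ell\in U$ we first impose

$$y\in N_t,\qquad w(1/t)=0,\qquad \mu(1/t)=0,$$

which are at most four linear conditions. Then

$$y'=\phi y,\qquad w'=w/\phi,\qquad \mu'=\mu/\phi$$

belong to $\operatorname{null}(B)$, $\mathcal P_m$ and $\mathcal P_s$, respectively. By (2.5), $Ay'-w'$ is orthogonal to every $u\in\mathcal P_m$ with $u(t)=0$. So one more condition ensures $Ay'=w'$, and then $(y',w',\mu')$ is the triple of

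$$\ell'=A^Tw'+B^T\mu'.$$

Finally we require $\ell'\in U$, which is at most $j$ conditions. Let $U'$ be the resulting subspace. Its codimension is at most $2j+5$.

Fix $\ell\in U'$. If $u\in\mathcal P_n$ and $u(1/t)=0$, the Hankel property gives $\langle\ell',u\rangle=\langle\ell,u/\phi\rangle$. Also, $|\langle\ell',v\rangle|=|\langle w',Av\rangle|\le\|\ell\|$ by (2.6). Hence $\|\ell'\|\lesssim\|\ell\|$ by Lemma 1.1.

Now note that

$$\begin{aligned}(\phi^2-1)\,ry&=\phi\,(ry'-w'x)-(ry-wx),\\ (\phi^2-1)\,\lambda y&=\phi\,(\lambda y'+\mu'x)-(\lambda y+\mu x).\end{aligned}$$

By (1.8) and (2.4), these identities imply

$$\frac{\|ry\|}{\alpha_A}+\frac{\|\lambda y\|}{\alpha_B}\lesssim\kappa^S(\ell')+\kappa^S(\ell)\lesssim\kappa^S(U)\|\ell\|.$$

By (2.4) and the triangle inequality, the same bound holds for $\|wx\|/\alpha_A+\|\mu x\|/\alpha_B$. Thus (1.7) bounds each of the four weighted rank-one terms in (2.3). The last two terms of (2.3) also occur in (2.4). Therefore $\kappa(\ell)\lesssim\kappa^S(U)\|\ell\|$. $\square$

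## 3 The comparison for an exact constraint matrix

When $B$ is absent or is not perturbed, we no longer need to control $\mu'$. This allows us to replace some of the conditions above by a spectral projection.

**Theorem 3.1** *In Theorem 2.1, the codimension $2j+5$ can be replaced by $2j+3$ if $\alpha_B=\infty$, and by $2j+2$ if $s=0$.*

*Proof.* Let $c$ be as in (1.4). The second terms of (2.3) and (2.4) vanish, so we may assume $\alpha_A<\infty$. Fix $K>\kappa^S(U)$. We show that every subspace $V\subseteq U$ of dimension $j+c+1$ contains a unit vector $\ell$ with $\kappa(\ell)\lesssim K$. By the Courant–Fischer theorem, we may then take for $U'$ the span of the eigenvectors of the form $\kappa(\cdot)^2$ on $U$ other than the leading $j+c$, and let $K\downarrow\kappa^S(U)$.

Put $\theta=\alpha_AK$. By (2.4),

$$\|ry-wx\|\lesssim\theta\|\ell\|\qquad(\ell\in U). \tag{3.1}$$

Choose $t\in[2,3]$ so that Lemma 1.1 holds for $r/\|r\|$ with $\zeta=t$. If $y\in N_t$, then $\langle A(\phi y),r\rangle=\langle B(\phi y),\lambda\rangle=0$. So (2.5) and Lemma 1.1 give

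$$\|A(\phi y)\|\lesssim\|Ay\|\qquad(y\in N_t). \tag{3.2}$$

Let $\tau=\delta\|x\|/\theta$, where $\delta\in(0,1]$ will be fixed at the end. Until then, no implied constant depends on $\delta$. Let $\Pi$ be the orthogonal projector onto the span of the right singular vectors of $A|_{\operatorname{null}(B)}$ whose singular values are at most $\tau$. For $\ell\in V$ with $y\in N_t$, define

$$y'=\Pi(\phi y),\qquad w'=Ay',\qquad \ell'=PA^Tw'.$$

The triple of $\ell'$ begins with $y',w'$. The requirements

$$y\in N_t,\qquad w'(t)=0,\qquad \ell'\in U$$

amount to at most $(c-1)+1+j$ linear conditions. Hence some unit vector $\ell\in V$ satisfies them all.

By (1.7) and (3.1),

$$\|r\|\|y\|\lesssim\|x\|\|w\|+\theta. \tag{3.3}$$

In view of (2.3) and (2.4), it therefore suffices to prove $\|x\|\|w\|\lesssim\theta$. We may suppose that $\|x\|\|w\|>\theta$. Since $\|w\|^2\le\|y\|$ by (2.2), it then follows from (3.3) that

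$$\|r\|\|w\|\lesssim\|x\|. \tag{3.4}$$

We estimate $e=\|w'-\phi w\|$ from both sides. From (3.2) and the definition of $\Pi$,

$$\|\ell'\|\le\tau\|w'\|\lesssim\tau\|w\|,\qquad \|y'-\phi y\|\le\|A(\phi y)\|/\tau\lesssim\|w\|/\tau.$$

Consider the identity

$$x(w'-\phi w)=-(ry'-w'x)+r(y'-\phi y)+\phi\,(ry-wx).$$

Inequality (1.7) applies to its left side after multiplication by $z-t$, whose modulus on the unit circle lies in $[1,4]$. Using (3.1) for both $\ell$ and $\ell'$, and then (3.4), we obtain

$$\|x\|\,e\lesssim\theta\tau\|w\|+\frac{\|r\|\|w\|}{\tau}+\theta\lesssim\delta\|x\|\|w\|+\frac{\theta}{\delta}. \tag{3.5}$$

On the other hand, $A(\phi y)-w'$ is orthogonal to $w'$ by the choice of $\Pi$. Since $w'(t)=0$, (2.5) gives

$$\|w'\|^2=\langle A(\phi y),w'\rangle=\langle w,\phi w'\rangle.$$

Consequently, $\|w-\phi w'\|^2=\|w\|^2-\|w'\|^2\le2e\|w\|$. By (1.8),

$$\|w\|\lesssim\|(1-\phi^2)w\|\le\|w-\phi w'\|+e\le\sqrt{2e\|w\|}+e,$$

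and hence $\|w\|\lesssim e$. Together with (3.5), this yields

$$\|x\|\|w\|\le C_1^{m+n}\big(\delta\|x\|\|w\|+\theta/\delta\big)$$

for an absolute constant $C_1\ge1$. The choice $\delta=C_1^{-(m+n)}/2$ completes the proof. $\square$

**Corollary 3.1** *Under the assumptions of Theorem 2.1, (1.6) holds for $0\le j<n$, with $\sigma_i(M)=0$ for $i>n$. If moreover $x\ne0$ and $\alpha_A,\alpha_B<\infty$, then $\kappa^S(L)=0$ implies $\operatorname{rank}(L)\le(n+c)/2$.*

*Proof.* The minimum of $\kappa(U)$ over the subspaces of codimension $j$ is $\sigma_{j+1}(M)$, and likewise for $\kappa^S$ and $M^S$. So (1.6) follows from Theorems 2.1 and 3.1.

Under the additional assumptions, $\kappa(\ell)=0$ forces $w=0$ by (2.2) and (2.3). Then $y=0$ and $\mu=0$, so $\ell=0$. For $U=\operatorname{range}(L)$ we must therefore have $U'=\{0\}$, which gives $2(n-\operatorname{rank}L)+c\ge n$. $\square$

**Remark 3.1** The matrix $MM^T$ is given without Kronecker products in [10, Theorem 2.2]. By the case $j=0$ of (1.6), $\kappa^S(\mathbb R^n)^2$ lies between its largest and its sixth largest eigenvalue when $n\ge6$, up to the dimensional factor in the lower bound.

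**Remark 3.2** For the LLS problem, (2.2) and (2.3) show that the singular values of $M$ are the numbers $\Gamma(\sigma_i(A))$, where

$$\Gamma(\sigma)=\frac1\sigma\sqrt{\frac{\sigma^{-2}\|r\|^2+\|x\|^2}{\alpha_A^2}+\frac1{\alpha_b^2}};$$

see also [2]. In particular $\kappa(\mathbb R^n)=\Gamma(\sigma_n(A))$, which is Gratton's formula [7]. For a Toeplitz matrix $A$ with $n\ge3$, we now have

$$\Gamma(\sigma_{n-2}(A))\lesssim\kappa^S(\mathbb R^n)\le\Gamma(\sigma_n(A)).$$

The next section shows that $\sigma_{n-2}(A)$ cannot be replaced here by $\sigma_{n-1}(A)$.

## 4 Optimality of the codimensions

**Theorem 4.1** *Fix $j\ge0$, and fix the weights and sizes according to one of the following rows.*

| $c$ | weights | $(m,n,s)$ |
|---|---|---|
| $2$ | $\alpha_A<\infty$ | $(2j+6,\ 2j+4,\ 0)$ |
| $3$ | $\alpha_A<\infty,\ \alpha_B=\infty$ | $(2j+4,\ 2j+4,\ 1)$ |
| $5$ | $\alpha_B<\infty$ | $(6j+19,\ 6j+19,\ 2j+6)$ |

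*For every $R>0$ there is a Toeplitz problem satisfying (1.2) with $\sigma_{2j+c}(M)>R\,\sigma_{j+1}(M^S)$. Equivalently, some subspace $U$ of codimension $j$ satisfies $\kappa(U')>R\,\kappa^S(U)$ for every subspace $U'\subseteq\mathbb R^n$ of codimension less than $2j+c$.*

The proof consists of three examples, for which we make some preparations. The inequality $\sigma_{2j+c}(M)\le R\,\sigma_{j+1}(M^S)$ is a condition on the pair of quadratic forms (2.3), (2.4). It is preserved by a common rescaling and by passage to limits. So it suffices to produce, by these operations, a pair whose first form has rank $2j+c$ and whose second form has rank at most $j$.

Multiplying $(b,d)$ by a large number multiplies $x,r,\lambda$ by it and leaves all triples unchanged. In the limit, this removes the last two terms of both forms. Multiplying $(A,b)$ by a large number makes the first term tend to zero and leaves the second unchanged. Hence we need only consider the first terms when $c=2$ or $3$, and the second terms when $c=5$. Also, any $x,r,\lambda$ with $A^Tr=B^T\lambda$ can be prescribed, by setting $b=Ax+r$ and $d=Bx$.

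**Example 4.1** ($c=3$). Let $n=2j+4$ and

$$A=-J+\frac2n\mathbf 1\mathbf 1^T.$$

This Hankel matrix is orthogonal. Choose a unit vector $x$ with $Jx=x$ and $\mathbf 1^Tx=0$, so that $Ax=-x$. Put $B=x^T$, $r=x$ and $\lambda=-1$. Then $y=P\ell$, and the form $\|ry^T-wx^T\|_F^2=2\|P\ell\|^2$ has rank $2j+3$.

The polynomial $ry-wx=x(y-Ay)$ vanishes when $J\ell=-\ell$, when $\ell=\mathbf 1$, and when $\ell=x$. These vectors span a space of dimension $j+4$. So the structured form has rank at most $j$.

The other two examples require nearly rank deficient matrices, whose triples are described by the following lemma.

**Lemma 4.1** *Let $\operatorname{rank}(B)=s$ and $A_\epsilon=A_0+\epsilon A_1$. Put*

$$Y=\operatorname{null}(A_0)\cap\operatorname{null}(B),\qquad W=(A_0\operatorname{null}(B))^\perp,\qquad T=P_WA_1|_Y,$$

*and suppose that $T$ is injective. Then $(A_\epsilon,B)$ satisfies (1.2) for small $\epsilon>0$. As $\epsilon\to0$, the triple of $\ell$ satisfies $(\epsilon^2y,\epsilon w,\epsilon\mu)\to(y_*,w_*,\mu_*)$, where*

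$$y_*=(T^TT)^{-1}P_Y\ell,\qquad w_*=Ty_*,\qquad A_0^Tw_*+B^T\mu_*=0.$$

*Moreover, every vector of $W$ orthogonal to $TY$ is a limit of vectors orthogonal to $A_\epsilon\operatorname{null}(B)$.*

*Proof.* On $\operatorname{null}(B)$, let $D_\epsilon=\epsilon^{-1}P_Y+(I-P_Y)$ and $F_\epsilon=A_\epsilon D_\epsilon$. Then $F_\epsilon\to F_0=A_1P_Y+A_0(I-P_Y)$. Since $P_WF_0=TP_Y$ and $A_0$ is injective on $\operatorname{null}(B)\cap Y^\perp$, the map $F_0$ is injective. This gives (1.2) and the convergence of $\operatorname{range}(F_\epsilon)$ to $\operatorname{range}(F_0)$, and hence the last assertion.

Write $y=D_\epsilon q$. By (2.1), $F_\epsilon^TF_\epsilon q=D_\epsilon P\ell$, so $\epsilon q\to q_*=(F_0^TF_0)^{-1}P_Y\ell$. Thus $y_*=P_Yq_*$ and $w_*=F_0q_*$. The equation $F_0^Tw_*=P_Y\ell$ says that $w_*\in W$ and $T^Tw_*=P_Y\ell$. In particular, $w_*=P_WF_0q_*=Ty_*$. Finally, $B^T(\epsilon\mu)=\epsilon\ell-A_\epsilon^T(\epsilon w)\to-A_0^Tw_*$. $\square$

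**Example 4.2** ($c=2$). Let $n=2j+4$ and $m=n+2$. Define $a_\psi\in\mathbb R^m$ to have the entries $\cos k\psi$, for $k=-\frac{m-1}2,\dots,\frac{m-1}2$. The function

$$f(\psi)=\langle\mathbf 1,a_\psi\rangle/\|a_\psi\|$$

vanishes at $2\pi/m$ and $4\pi/m$. By Rolle's theorem, it has a critical point $\omega\in(0,\pi)$. Put $g=1-2z\cos\omega+z^2$, and define the Hankel matrix $A_0$ by

$$u^TA_0y=\operatorname{Re}\,(uy)(e^{i\omega}).$$

Then $Y=g\mathcal P_{2j+2}$ and $W=g\mathcal P_n$.

The space $W^\perp$ is spanned by $a_\omega$ and the corresponding sine vector, and the latter is orthogonal to $\mathbf 1$ and $a_\omega$. Hence

$$\hat u:=P_W\mathbf 1=\mathbf 1-\frac{\langle\mathbf 1,a_\omega\rangle}{\|a_\omega\|^2}\,a_\omega .$$

Since $J\hat u=\hat u$, we have $e^{-i\psi(m-1)/2}\hat u(e^{i\psi})=\langle\hat u,a_\psi\rangle$. This function vanishes at $\psi=\omega$, and its derivative there is $\|a_\omega\|f'(\omega)=0$. So $g^2$ divides $\hat u$, and $\hat u=g\hat y$ with $\hat y\in Y$ and $J\hat y=\hat y$. Furthermore, $\hat u\neq0$ because $g\in W$ and $\langle\mathbf 1,g\rangle=g(1)\ne0$. Thus $g(1)\hat y(1)=\langle\hat u,\mathbf 1\rangle=\|\hat u\|^2>0$.

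Define the Hankel matrix $A_1$ by

$$A_1y=-g\,(Jy)+\frac{2y(1)}{\hat y(1)}\mathbf 1 .$$

For $y\in Y$ we get $Ty=g\,(Sy)$, where

$$Sy=-Jy+\frac{2y(1)}{\hat y(1)}\hat y .$$

The map $S$ is an involution of $Y$, so $T$ is injective. It fixes $\hat y$ and the $(j+1)$-dimensional space $\{y\in Y:Jy=-y\}$. Therefore $I-S$ has rank at most $j$ on $Y$.

Since $\dim W>\dim Y$, there is a nonzero $r_*\in W$ orthogonal to $TY$. Write $r_*=gx$ with $x\in\mathcal P_n$. By Lemma 4.1, we can choose residuals $r$ with $A_\epsilon^Tr=0$ and $r/\epsilon\to r_*$. Then

$$\epsilon(ry^T-wx^T)\to r_*y_*^T-(Ty_*)x^T,\qquad \epsilon(ry-wx)\to gx\,(y_*-Sy_*).$$

Multiplication on the left by $r_*^T$ shows that the first limit vanishes only if $y_*=0$. So the two limiting forms have ranks $2j+2$ and at most $j$.

**Example 4.3** ($c=5$). Let $p=2j+5$, $m=n=3p+4$ and $s=p+1$. With a large parameter $\beta$, put

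$$g=z^{2p}(z^2-1),\qquad h=z-2,\qquad \chi=1+\beta z^{2p-1}.$$

Write $[f]$ for the Taylor coefficient of $z^{2p-1}$ in $f$, and $u_\infty$ for the last entry of a vector $u$. Define $A_0$ and $B$ by

$$\begin{aligned}u^TA_0y&=[uy]+u_\infty y_\infty+\sum_\pm(uy)(\pm1),\\ \mu^TBy&=(\mu y)(2)-[\chi\mu y/h]-\beta\mu_\infty y_\infty-\beta^2\sum_\pm(\mu y/h)(\pm1).\end{aligned}$$

Both are Hankel matrices. The functionals $y_0,\dots,y_{2p-1},y_\infty,y(1),y(-1),y(2)$ are linearly independent on $\mathcal P_n$. It follows that $Y=gh\mathcal P_p$. It also follows that $A_0^Tu+B^T\mu=0$ holds exactly when, for some $\xi\in\mathcal P_p$,

$$\mu=h\xi,\qquad u\equiv\xi+\beta\xi_0z^{2p-1}\pmod{z^{2p}},\qquad u_\infty=\beta\xi_{p-1},\qquad u(\pm1)=\beta^2\xi(\pm1). \tag{4.1}$$

Taking $u=0$ shows that $\operatorname{rank}(B)=s$. The space $W$ consists of the vectors $u$ that occur in (4.1).

Choose a Hankel matrix $A_1$ such that, for $\eta\in\mathcal P_p$,

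$$A_1(gh\eta)=(-1+\beta z^p+\beta^2z^{2p})(J\eta)+\beta\eta_{p-1}z^{m-1}.$$

This is possible because the right side is an $m\times p$ Hankel matrix applied to $\eta$, and the functional defining $A_1$ can be prescribed freely on the multiples of $gh$.

We now compute $T(gh\eta)$, which is the point of $W$ nearest to $A_1(gh\eta)$. By (4.1), the elements of $W$ can be written as

$$u=\xi+\beta\xi_0z^{2p-1}+\beta\xi_{p-1}z^{m-1}+\beta^2z^{2p}(J\eta)+v,\qquad v\in\operatorname{span}\{z^{2p},\dots,z^{m-2}\}. \tag{4.2}$$

As $p$ is odd, $(J\eta)(\pm1)=\eta(\pm1)$. So the only restrictions on $v$ are two equations of the form

$$v(\pm1)=\beta^2\big(\xi(\pm1)-\eta(\pm1)+O(\|\xi\|/\beta)\big),$$

in which the error terms are linear in $\xi$. Up to a term independent of $\xi$ and $v$, the squared distance from $u$ to $A_1(gh\eta)$ is

$$\|\xi+J\eta\|^2+\beta^2(\xi_0-\eta_0)^2+\beta^2(\xi_{p-1}-\eta_{p-1})^2+\|v\|^2. \tag{4.3}$$

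Let $E\xi=(\xi_0,\xi_{p-1},\xi(1),\xi(-1))$, a map of $\mathcal P_p$ onto $\mathbb R^4$. Minimizing (4.3) over $v$ leaves

$$\|\xi+J\eta\|^2+Q_\beta(E_\beta\xi-E\eta),$$

where $E_\beta\to E$ and $Q_\beta$ is a quadratic form whose least eigenvalue tends to infinity as $\beta\to\infty$. Since $E$ is onto, every solution of $E\xi=E\eta$ is a limit of solutions of $E_\beta\xi=E\eta$. Comparison with these shows that the minimizing $\xi$ and $v$ stay bounded, and that $\xi$ converges to the minimizer of $\|\xi+J\eta\|$ subject to $E\xi=E\eta$. That is,

$$\xi\to\eta-G\eta,\qquad G=P_Z(I+J),\qquad Z=\operatorname{null}(E)=z(z^2-1)\mathcal P_{2j+1}.$$

The space $Z$ is invariant under $J$, so the range of $G$ consists of vectors of $Z$ fixed by $J$. These are the polynomials $z(z^2-1)f$ with $f\in\mathcal P_{2j+1}$ and $Jf=-f$. Hence $\operatorname{rank}(G)\le j$.

By (4.2), $\beta^{-2}T(gh\eta)\to z^{2p}(J\eta)$. So $T$ is injective for large $\beta$, and Lemma 4.1 and (4.1) give

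$$\beta^4y_*\to gh\eta,\qquad \beta^4\mu_*\to h(\eta-G\eta),$$

where now $\ell\mapsto\eta$ is a fixed linear map of $\mathbb R^n$ onto $\mathcal P_p$. Take $x=-g$, and let $\lambda$ be the constant polynomial $\epsilon$. Letting first $\epsilon\to0$ and then $\beta\to\infty$, we obtain

$$\epsilon\beta^4(\lambda y+\mu x)\to gh\,(G\eta),\qquad \epsilon\beta^4(\lambda y^T+\mu x^T)\to e_0(gh\eta)^T-\big(h(\eta-G\eta)\big)g^T,$$

where $e_0$ is the first coordinate vector of $\mathbb R^s$. The first limit defines a form of rank at most $j$. Multiplying the second on the left by $(1,2,\dots,2^p)$ gives $(gh\eta)^T$, because $h(2)=0$. So it defines a form of rank $p=2j+5$.

It remains to supply a residual for this $\lambda$. For fixed $\epsilon$ and $\beta$, replace $A_\epsilon$ by the Hankel matrix $A=A_\epsilon+\delta J$, which is nonsingular for small $\delta\ne0$, and put $r=A^{-T}B^T\lambda$. The second terms of (2.3) and (2.4) do not involve $r$, and they converge as $\delta\to0$ to the ones used above. This completes the proof of Theorem 4.1. $\square$

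**Remark 4.1** For $j=0$ and $\alpha_B=\alpha_b=\alpha_d=\infty$, Example 4.1 has $\kappa^S(\mathbb R^4)=0$. To first order, no structured perturbation of $A$ moves its solution, whereas unstructured perturbations move it in all three feasible directions.

**Remark 4.2** The optimality proved here concerns the codimension as a function of $j$. For particular sizes a smaller codimension may suffice, as Remark 2.1 shows for $s=n$. We have not optimized the factor $C_0^{m+n}$. Our results concern the worst case, and they do not determine the growth of the ratio for the random matrices tested in [10].

## References

1. Ahmad, S.S., Khatun, P.: Structured condition numbers for a linear function of the solution of the generalized saddle point problem. Electron. Trans. Numer. Anal. 60, 471–500 (2024)
2. Arioli, M., Baboulin, M., Gratton, S.: A partial condition number for linear least squares problems. SIAM J. Matrix Anal. Appl. 29, 413–433 (2007)
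3. Björck, Å.: Numerical Methods for Least Squares Problems. SIAM, Philadelphia (1996)
4. Böttcher, A., Grudsky, S.M.: Structured condition numbers of large Toeplitz matrices are rarely better than usual condition numbers. Numer. Linear Algebra Appl. 12, 95–102 (2005)
5. Cao, Y., Petzold, L.: A subspace error estimate for linear systems. SIAM J. Matrix Anal. Appl. 24, 787–801 (2003)
6. Diao, H.-A., Wei, Y., Qiao, S.: Structured condition numbers of structured Tikhonov regularization problem and their estimations. J. Comput. Appl. Math. 308, 276–300 (2016)
7. Gratton, S.: On the condition number of linear least squares problems in a weighted Frobenius norm. BIT 36, 523–530 (1996)
8. Heinig, G., Rost, K.: Algebraic Methods for Toeplitz-like Matrices and Operators. Birkhäuser, Basel (1984)
9. Mahler, K.: An application of Jensen's formula to polynomials. Mathematika 7, 98–100 (1960)
10. Li, H., Wang, S.: Partial condition number for the equality constrained linear least squares problem. arXiv:1603.08290 (2016)
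11. Megretskii, A.V., Peller, V.V., Treil, S.R.: The inverse spectral problem for self-adjoint Hankel operators. Acta Math. 174, 241–309 (1995)
12. Rump, S.M.: Structured perturbations part I: normwise distances. SIAM J. Matrix Anal. Appl. 25, 1–30 (2003)
13. Rump, S.M., Sekigawa, H.: The ratio between the Toeplitz and the unstructured condition number. Oper. Theory Adv. Appl. 199, 397–419 (2010)
14. Xu, W., Wei, Y., Qiao, S.: Condition numbers for structured least squares problems. BIT 46, 203–225 (2006)
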